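\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\one}{\mathbf 1}

\title{Minimax experimental design with conflicting experiments:\\
A Kadison--Singer theorem for independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax experimental design selects a few responses at random and uses them to
estimate a least squares solution. The estimate must be unbiased, and its variance
must be small relative to the residual, whatever the responses are. The original
theory assumes that any $k$ experiments can be run together. This fails when
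experiments share resources or interfere with one another. We allow an arbitrary
conflict graph together with any fixed number of matroid constraints, and bound the
number of conflict-free sessions needed by weighted degrees of the leverage scores
and the inverse scores. The bound has no further dependence on the dimension or on
the number of experiments. For prediction error it is optimal up to a constant
factor for every design matrix, even among adaptive and nonlinear procedures,
provided that neighborhoods in the graph have bounded independence number.
The proof rests on a rounding theorem that contains both Weaver's form of the
Kadison--Singer theorem and, up to the constant, the independent transversal theorem.
In its simplest case, isotropic vectors of squared length at most $c/\Delta$ are
placed on a graph of maximum degree $\Delta$, and some independent set retains an
$\Omega(1/\Delta)$ fraction of the information in every direction. The designs can
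be computed in deterministic polynomial time.
\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times d}$ have full column rank, with one row $x_i^\top$ for each of
$n$ experiments. Running experiment $i$ reveals a response $y_i$. Write
$H=XX^\dagger$ for the projection onto the column span $\Sp(X)$. The least squares
solution $X^\dagger y$ depends on all $n$ responses, and an experimental design
tries to recover it from a few. Classical criteria judge a design under independent
noise. Derezi\'nski, Clarkson, Mahoney and Warmuth showed that a randomized design
needs no noise model.

\begin{theorem}[\cite{DCMW}]\label{t:source}
Let $\phi=\tr((X^\top X)^{-1})$ and $\epsilon>0$. There is an estimator $\widehat w$
that reads a random set of $O(d\log n+\phi/\epsilon)$ responses and satisfies
$\E\widehat w=X^\dagger y$ and
$\E\|\widehat w-X^\dagger y\|^2\le\epsilon\|(I-H)y\|^2$ for all $y\in\R^n$.
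\end{theorem}

The only constraint here is the number of responses. In many experiments the main
constraint is on \emph{which} responses can be observed together. A subject receives
one treatment, an instrument runs one assay at a time, and treating a person in a
network changes what can be observed about that person's neighbors.

Such conflicts defeat the usual constructions. A variance bound in terms of the
residual forces $\widehat w$ to be exact when $y\in\Sp(X)$, so the selected rows must
span $\R^d$ with probability one. Sampling independently and discarding conflicts
gives no such guarantee. Theorem~\ref{t:source} obtains it from a volume sample, but
a volume sample may itself contain conflicts. Already when the $x_i$ are coordinate
vectors, finding one conflict-free spanning set is the independent transversal
problem.

\subsection{Experimental design with conflicting experiments}

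For a vector $p$ and $V\subseteq[n]$, write $p(V)=\sum_{i\in V}p_i$.

\begin{definition}
A \emph{constraint system} consists of a graph $\mathcal G$ on $[n]$ and $r\ge1$
loopless matroids on $[n]$, with rank functions $\rk_1,\dots,\rk_r$. A set is
\emph{feasible} if it contains no edge of $\mathcal G$ and is independent in each
matroid. With $N[i]$ the closed neighborhood of $i$, the \emph{load} of
$p\in\R^n_{\ge0}$ is
\[
\Lambda(p)=\max\Big\{\max_i\,p(N[i]),\ \
\max_{j\le r}\,\max_{V\ne\emptyset}\frac{p(V)}{\rk_j(V)}\Big\}.
\]
\end{definition}

The load is monotone, subadditive and positively homogeneous. A graph alone is the
case of one free matroid, and then $\Lambda$ is a weighted maximum degree.

We estimate $By$ for a given matrix $B$ with $n$ columns. The choice $B=X^\dagger$
gives mean squared error, $B=H$ gives prediction error, and a single row can encode
an average treatment effect. The relevant scores are
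\[
l_i=H_{ii},\qquad v_i=\|Be_i\|^2,\qquad \bar v_i=\min\{1,\,v_i/\epsilon\}.
\]
The $l_i$ are the leverage scores. For $B=X^\dagger$, the $v_i$ are the inverse
scores of \cite{DCMW}.

\begin{definition}
A \emph{design with $t$ sessions} is a randomized procedure that reads the responses
in a union of $t$ feasible sets and returns an estimate $\widehat w$. It is
\emph{$\epsilon$-accurate} if
\begin{equation}\label{e:acc}
\E\widehat w=By\quad\text{and}\quad
\E\|\widehat w-By\|^2\le\epsilon\,\|(I-H)y\|^2\qquad\text{for all }y\in\R^n .
\end{equation}
\end{definition}

Random responses are covered by conditioning on $y$. For $B=X^\dagger$ and
$w^*=X^\dagger\E y$, condition \eqref{e:acc} bounds the excess mean squared error
over $X^\dagger y$ by $\epsilon\,\E\|Xw^*-y\|^2$, which is the criterion of
\cite{DCMW}. The following is our main result.

\begin{theorem}\label{t:main}
For each $r$ there is a constant $K_r$ with the following property. For every
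constraint system with $r$ matroids, all $X$ and $B$, and every $\epsilon>0$, there
is an $\epsilon$-accurate design with
\[
\big\lceil K_r\big(\Lambda(l)+\Lambda(\bar v)\big)\big\rceil
\]
sessions. It chooses the experiments without seeing any response, and its estimator
is linear.
\end{theorem}

In particular, if $\Lambda(l)\le1/(2K_r)$, then a \emph{single} feasible set achieves
accuracy $2K_r\Lambda(v)$. Here are four instances.
\begin{enumerate}
\item \emph{A budget only.} If $\mathcal G$ is complete, a session is one experiment.
Then $\Lambda(l)=d$, and $\Lambda(\bar v)\le\phi/\epsilon$ for $B=X^\dagger$. This
gives Theorem~\ref{t:source} without its logarithm.
\item \emph{Network interference.} Each of $N$ units has two exposures of interest.
An experiment is a pair of a unit and an exposure, and two experiments conflict if no
treatment assignment realizes both \cite{KPDH,KA}. Let $\mathcal G$ have maximum
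degree $\Delta\ge1$, and let $By$ be the average effect, so that $v_i=1/N^2$. If all
$l_i\le1/(2K_1(\Delta+1))$, one assignment gives an exactly unbiased estimator whose
variance is $O(\Delta/N)$ times the mean squared \emph{residual}. This allows a
number of covariates proportional to $N/\Delta$.
\item \emph{Shared resources and quotas.} Suppose that each experiment occupies at
most $b$ resources, such as a subject, an instrument and a time slot. Conflict-free
sets are then hypergraph matchings. Quotas on treatments and on sites add two
partition matroids.
\item \emph{Spatial exclusion.} Experiments are locations in the plane, and two of
them conflict if they are closer than a given distance.
\end{enumerate}

\subsection{Minimax optimality}

Let $t^*(\epsilon)$ be the least number of sessions of an $\epsilon$-accurate design.
Let $R^*$ be the infimum of the accuracies attainable in one session; this is the
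minimax value of \cite{DCMW} with the budget replaced by the constraint system. In
both definitions we admit adaptive choices and nonlinear estimators. Let $\alpha$ be
the largest size of a conflict-free subset of a neighborhood $N[i]$. In examples 1, 3
and 4 we have $\alpha=1$, $\alpha\le b$ and $\alpha\le5$.

\begin{theorem}\label{t:minimax}
The following hold for every constraint system and every $X$.
\begin{enumerate}
\item For all $B$ and $\epsilon>0$, \ $t^*(\epsilon)\ge\Lambda(\bar v)/(2\alpha)$.
\item If $B=H$ and $\epsilon\le1$, or if $B=X^\dagger$ and $\epsilon\le\|X\|^{-2}$,
then
\[
\Lambda(\bar v)/(2\alpha)\ \le\ t^*(\epsilon)\ \le\ \lceil 2K_r\Lambda(\bar v)\rceil .
\]
\item If $\Lambda(l)\le1/(2K_r)$, then
$\Lambda(v)/\alpha-\max_iv_i\le R^*\le2K_r\Lambda(v)$ for all $B$.
\end{enumerate}
\end{theorem}

So for bounded $\alpha$ and $r$, one explicit quantity determines the cost of
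unbiased prediction on every instance. Appendix~\ref{a:minimax} contains the proof
and two examples. The first shows that, unless $\mathrm P=\mathrm{NP}$, no
efficiently computable formula approximates $t^*$ within a constant on all graphs.
The second shows that the maximum degree in the leverage condition cannot be replaced
by the spectral radius of $\mathcal G$.

\subsection{Construction and efficiency}

The designs come from a rounding theorem. Given vectors $z_1,\dots,z_n\in\R^m$, write
$A(p)=\sum_ip_iz_iz_i^\top$ and $A_S=\sum_{i\in S}z_iz_i^\top$.

\begin{theorem}\label{t:round}
For each $r$ there is $c=c_r\in(0,1)$ with the following property. Take any
constraint system with $r$ matroids, a matrix $J\succeq0$, and $p\ge0$ with
$\Lambda(p)\le1$. Suppose that $J+A(p)\succ0$ and
$z_i^\top(J+A(p))^{-1}z_i\le c$ for all $i$. Then there is a random feasible set $S$
such that
\[
J+A_S\succeq c\,(J+A(p))\ \ \text{always},\qquad
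\E\big[(J+A_S)^{-1}\big]\preceq\big(J+c\,A(p)\big)^{-1}.
\]
\end{theorem}

For a graph of maximum degree $\Delta$, take $J=0$ and $p_i=1/(\Delta+1)$. We get:
\begin{equation}\label{e:simple}
\sum_iz_iz_i^\top=I,\quad \max_i\|z_i\|^2\le\frac c{\Delta+1}
\quad\Longrightarrow\quad
A_S\succeq\frac c{\Delta+1}\,I\ \text{ for some independent set }S.
\end{equation}
Disjoint cliques show that both occurrences of $\Delta$ have the right order. Two
known theorems are special cases. If the $z_i$ are multiples of coordinate vectors,
\eqref{e:simple} says that vertex classes of size at least $(\Delta+1)/c$ have an
independent transversal \cite{Alon88,Haxell}. If instead each vector $z$ of an
isotropic family is replaced by two adjacent vertices carrying $(z,0)$ and $(0,z)$,
then \eqref{e:simple} is Weaver's statement $\mathrm{KS}_2$ \cite{Weaver}, proved by
Marcus, Spielman and Srivastava \cite{MSS}. Our proof uses neither theorem.

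With $J=0$, Theorem~\ref{t:round} rounds a fractional design of small leverage to a
feasible one, losing a constant factor in the classical A-, D-, E- and V-criteria at
once. For arbitrary responses we need the second conclusion, in which the prior
information $J$ suffers no loss at all. This is what yields exact unbiasedness.

\begin{theorem}\label{t:alg}
For fixed $r$, the design of Theorem~\ref{t:main} can be computed deterministically
in polynomial time, as an explicit list of sets, probabilities and estimator
matrices. The model is real arithmetic with exponentials, symmetric
eigendecompositions and rank oracles.
\end{theorem}

The constants that we obtain are very large, and we make no claim of practicality.

\section{Related work}

\paragraph{Least squares from few responses.}
For prediction error, $O(d/\epsilon)$ responses suffice for a biased estimator
\cite{CP}, and volume-rescaled sampling gives an unbiased one from
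$O(d\log d+d/\epsilon)$ responses \cite{DWH}. Like Theorem~\ref{t:source}, these
results allow every subset of the given size.

\paragraph{Randomized experiments.}
The Gram--Schmidt Walk design \cite{HSSZ} bounds the variance by a ridge regression
loss, for two treatments without interference. Under interference, the Conflict Graph
Design \cite{KPDH} has variance $O(\lambda/N)$ times the second moment of the
outcomes, where $\lambda$ is the spectral radius of the conflict graph. Minimax
theories for network experiments are developed in \cite{KHS,KA}. Example 2 replaces
the outcomes by their residuals. In exchange it depends on the maximum degree, which
is comparable to $\lambda$ for nearly regular graphs but can be larger in general.

\paragraph{Classical design under constraints.}
Fractional designs can be rounded with small loss under a budget \cite{ALSW}.
Determinant maximization has been studied under one matroid \cite{MNST,BX}, and
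pipage rounding gives spectral bounds under one matroid with a logarithmic dependence
on the dimension \cite{HO}. The method of \cite{MSS} extends to strongly Rayleigh
measures \cite{AO}. In the other direction, the topological theorem of Aharoni and
Berger \cite{AB} finds spanning sets inside general complexes, but says nothing about
their conditioning. We know of no earlier dimension-free spectral bound like
\eqref{e:simple} with the optimal dependence on the degree.

\paragraph{Origins of the techniques.}
Repeated halving of degrees is due to Alon \cite{Alon92}, and withdrawing the
variables of an endangered constraint goes back to Beck \cite{Beck}. We handle
several matroids by the iterative refinement of \cite{LOSZ}; see \cite{AMPSZ} for a
recent application of refinement to coloring. Finding a direction of negative
curvature by counting dimensions is common in discrepancy theory, as in \cite{LRR}.
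The auxiliary matrix $G$ below is modeled on Lehner's variational formula
\cite{Lehner}. As we recall them, 2026 preprints on constructive Kadison--Singer
(by Ezeunala and Jiang, and by Kathuria) use the curvature of potentials of this
type, and we claim no novelty for that mechanism. The new step is to subtract from
each undecided vector's weight an estimate of the danger in its own neighborhood.
An endangered vector then has weight zero and can be deleted at no spectral cost.

\section{Spectral rounding to feasible sets}\label{s:round}

We prove Theorem~\ref{t:round} by repeatedly doubling or deleting the smallest
weights. The next lemma is one such step.

\begin{lemma}\label{l:half}
Let $s>0$ and $0<\eta<1$. Let each entry of $p$ be $s$ or a nonnegative integer
multiple of $2s$. Put $F_0=\{i:p_i=s\}$ and $M=J+A(p)$, where $J\succeq0$. Assume:
\begin{enumerate}
\item[(i)] $M\succ0$, and $s\,z_i^\top M^{-1}z_i\le10^{-5}\eta^2$ for $i\in F_0$;
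\item[(ii)] $p(V)\le L\rk_j(V)$ for all $V$ and $j\le r$, where $L$ is an integer
multiple of $2s$;
\item[(iii)] $\mathcal A$ is a list of at most $n$ subsets of $F_0$. If it is not
empty, each member has at most $\Delta$ elements and each element lies in at most
$\Delta$ members, where $\Delta\ge2^{10}$ and $\Delta e^{8-\Delta^{1/4}}\le\eta/8$.
\end{enumerate}
Then for every $C\succeq0$ there is $R\subseteq F_0$ with the following property. Let
$p'$ equal $2s$ on $R$, $0$ on $F_0\setminus R$, and $p$ elsewhere, and let
$M'=J+(1+\eta)A(p')$. Then
\begin{enumerate}
\item[(a)] $M'\succeq(1-\eta)M$ and $\tr(CM'^{-1})\le\tr(CM^{-1})$;
\item[(b)] $p'(V)\le(L+4(r-1)s)\rk_j(V)$ for all $V$ and $j\le r$;
\item[(c)] $|R\cap a|\le|a|/2+2\Delta^{3/4}$ for all $a\in\mathcal A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Change coordinates so that $M=I$. For $i\in F_0$ put $u_i=\sqrt{2s(1+\eta)}\,z_i$,
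and for $\theta\in\R^{F_0}$ put
\[
T(\theta)=I-s\sum_{i\in F_0}z_iz_i^\top+\sum_{i\in F_0}\theta_iu_iu_i^\top .
\]
Then $\|u_i\|^2\le4\cdot10^{-5}\eta^2$, \ $T(\one)\preceq5I$ and
$T(\one_R)\preceq M'$. Moreover $T(\theta)\succeq I$ if all
$\theta_i\ge\frac12-\frac\eta4$, because $2(1+\eta)(\frac12-\frac\eta4)\ge1$.

\medskip\noindent\textbf{Step 1: the potential.}
The variables are a fractional choice $q\in[0,1]^{F_0}$ and a matrix $G\succ0$. Let
$\lambda=\Delta^{-1/2}$ and $h(x)=x+32\lambda x(1-x)$, so that $0\le h'\le2$ on
$[0,1]$. For $a\in\mathcal A$ and $i\in F_0$ define
\[
\varphi_a(q)=\exp\Big(\lambda\sum_{j\in a}\big(h(q_j)-\tfrac12\big)-\Delta^{1/4}\Big),
\qquad \Psi_i(q)=\sum_{a\ni i}\varphi_a(q).
\]
If $\mathcal A$ is empty, then $\Psi_i=0$. Let $\kappa=288$, \
$\psi(x)=\kappa(1+x(1-x))$ and $g_i=u_i^\top Gu_i$. Give element $i$ the weight
\[
\theta_i(q,G)=
\begin{cases}
1,& q_i=1,\\
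\max\{0,\ q_i-\psi(q_i)g_i-\Psi_i(q)\},& q_i<1 .
\end{cases}
\]
Write $T=T(\theta(q,G))$ and $Y=T-(1-\eta)I-G^{-1}$. Call $(q,G)$ \emph{admissible}
if $Y\succ0$ and all $\varphi_a(q)\le2$. Admissibility implies $T^{-1}\preceq G$.
For $\mu>0$, define on admissible pairs
\[
f(q,G)=\tr(CT^{-1})+\mu\Big(\tr G+\tr Y^{-1}+\sum_iq_i(1-q_i)\Big).
\]
We start from $q=\frac12\one$ and $G=\frac2\eta I$. There
$\psi(q_i)g_i\le360\cdot8\cdot10^{-5}\eta\le\eta/8$, \
$\varphi_a\le e^{8-\Delta^{1/4}}$ and $\Psi_i\le\eta/8$. Hence $T\succeq I$ and
$Y\succeq\frac\eta2I$. So the starting pair is admissible, and
\begin{equation}\label{e:start}
f\le\tr C+\mu(4m/\eta+n).
\end{equation}

If a compact set $\mathcal P$ contains the $q$ of an admissible pair, then $f$
attains its minimum over admissible pairs with $q\in\mathcal P$. Indeed, along a
minimizing sequence $G$ and $Y^{-1}$ are bounded, and $G^{-1}\preceq5I$. Pass to a
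subsequence on which $q$, $G$ and $\theta$ converge. Each $\theta_i$ is upper
semicontinuous, and increasing $\theta$ increases $Y$ and does not increase $f$.
So the limit pair is an admissible minimizer.

\medskip\noindent\textbf{Step 2: the matroid constraints.}
Let $p^q$ equal $2sq$ on $F_0$ and $p$ elsewhere. For each of the $r$ matroids we
maintain a partition of $[n]$. Each part $U$ carries a matroid with rank function
$\rk_U$ and is either \emph{live} or \emph{released}. Initially each partition has
one live part, carrying the given matroid. Let $\mathcal P$ consist of the
$q\in[0,1]^{F_0}$ that vanish on all coordinates fixed to zero so far and satisfy
\begin{equation}\label{e:live}
p^q(V)\le L\rk_U(V)\qquad\text{for all live $U$ and all }V\subseteq U .
\end{equation}
This polytope is closed under decreasing coordinates.

Take a minimizer $(q,G)$ with $q\in\mathcal P$, and fix its zero coordinates
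permanently. Let $F=\{i:0<q_i<1\}$. If $F$ is empty, stop. Otherwise apply one of
the following operations to a live part $U$, and minimize again.
\begin{itemize}
\item \emph{Split.} If \eqref{e:live} is tight for some
$\emptyset\ne V\subsetneq U$, replace $U$ by two live parts: $V$ with the restricted
matroid, and $U\setminus V$ with the matroid obtained by contracting $V$.
\item \emph{Release.} If $|U\cap F|<2r$, declare $U$ released.
\end{itemize}
The current $q$ stays in $\mathcal P$. For a split this is because
$p^q(V')=p^q(V'\cup V)-L\rk_U(V)\le L(\rk_U(V'\cup V)-\rk_U(V))$ for
$V'\subseteq U\setminus V$. So the minimum never increases. There are at most $2rn$
operations. By submodularity, the parts belonging to matroid $j$ always satisfy
\begin{equation}\label{e:rank}
\sum_U\rk_U(V\cap U)\le\rk_j(V)\qquad\text{for all }V\subseteq[n].
\end{equation}

\medskip\noindent\textbf{Step 3: an operation is always available.}
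Suppose that $F\ne\emptyset$ and that neither operation applies. We will contradict
minimality.

First, $\theta_i>0$ for all $i\in F$. If $\theta_i=0$, set $q_i$ to zero. No
$\varphi_a$ increases, so no weight decreases, and the last term of $f$ strictly
decreases. Writing $\psi_i=\psi(q_i)\ge\kappa$ and $\psi_i'=\psi'(q_i)$, we conclude
that
\begin{equation}\label{e:small}
\psi_ig_i<1,\qquad g_i<1/\kappa,\qquad|\psi_i'|g_i<1,\qquad\Psi_i<1\qquad(i\in F).
\end{equation}
In particular $\varphi_a<1$ whenever $a$ meets $F$. Keep the coordinates outside $F$
fixed, so that their weights are constant. Then $f$ is smooth near $(q,G)$, and all
nearby pairs are admissible. Sums over $i$ in the rest of this step run over $F$.

Put $Z=\mu Y^{-2}$, \ $Z'=T^{-1}CT^{-1}$ and $\zeta_i=u_i^\top(Z+Z')u_i$. The gradient
\begin{equation}\label{e:grad}
\nabla_Gf=\mu I+\sum_i\zeta_i\psi_iu_iu_i^\top-G^{-1}ZG^{-1}
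\end{equation}
vanishes, and therefore
\begin{equation}\label{e:stat}
Z\succeq\sum_i\zeta_i\psi_i\,Gu_iu_i^\top G .
\end{equation}

For $(x,\dot q)\in\R^F\times\R^F$, with $\dot q$ extended by zeros, let
$E=\sum_ix_iu_iu_i^\top$ and consider the line $(q+\tau\dot q,\ G-\tau GEG)$. The
derivatives of $g_i$, $\log\varphi_a$ and $\Psi_i$ at $\tau=0$ are
\[
\dot g_i=-u_i^\top GEGu_i,\qquad
\omega_a=\lambda\sum_{j\in a}h'(q_j)\dot q_j,\qquad
\dot\Psi_i=\sum_{a\ni i}\varphi_a\omega_a .
\]
We require the derivative of $\theta_i$ to equal $x_i$:
\begin{equation}\label{e:lin}
x_i=(1-\psi_i'g_i)\dot q_i-\psi_i\dot g_i-\dot\Psi_i\qquad(i\in F).
\end{equation}
The solutions $(x,\dot q)$ form a space of dimension at least $|F|$. Define four
positive semidefinite quadratic forms:
\begin{align*}
\mathcal E&=\tr\big((Z+Z')EGE\big),&
\mathcal N&=\sum_i\zeta_ig_i\dot q_i^2,\\
\mathcal Q&=\sum_i\zeta_i\sum_{a\ni i}\varphi_a\omega_a^2,&
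\mathcal D&=\lambda^2\sum_i\zeta_i\sum_{a\ni i}\varphi_a\sum_{j\in a}\dot q_j^2 .
\end{align*}
Any positive semidefinite form on $\R^F$ is at most four times its diagonal part on a
subspace of codimension less than $|F|/4$. To see this, scale its nonzero diagonal
entries to one and note that fewer than $|F|/4$ eigenvalues then exceed four. The
diagonal part of $\mathcal E$, as a form in $x$, is $\sum_i\zeta_ig_ix_i^2$. The
diagonal part of $\mathcal Q$, as a form in $\dot q$, is at most $4\mathcal D$. So
fewer than $|F|/2$ linear conditions ensure
\begin{equation}\label{e:diag}
\mathcal E\le4\sum_i\zeta_ig_ix_i^2,\qquad \mathcal Q\le16\,\mathcal D .
\end{equation}
We also require $\dot q(U\cap F)=0$ for each live part $U$. Every live part has at
least $2r$ elements of $F$, so these are at most $|F|/2$ conditions. Since no split
is possible, they keep $q+\tau\dot q$ in $\mathcal P$ for small $\tau$ of either
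sign. We have imposed fewer than $|F|$ conditions in addition to \eqref{e:lin}, so
some nonzero pair $(x,\dot q)$ satisfies all of them. Fix such a pair.

Let $\beta_i=u_i^\top GEGEGu_i$. Cauchy--Schwarz and \eqref{e:stat} give
\begin{equation}\label{e:cs}
\dot g_i^2\le g_i\beta_i,\qquad \sum_i\zeta_i\psi_i\beta_i\le\mathcal E .
\end{equation}
Also $\dot\Psi_i^2\le\sum_{a\ni i}\varphi_a\omega_a^2$, because $\Psi_i<1$.
Substituting \eqref{e:lin} into \eqref{e:diag} and using \eqref{e:small},
\[
\mathcal E\le12\sum_i\zeta_ig_i\big(4\dot q_i^2+\psi_i^2g_i\beta_i+\dot\Psi_i^2\big)
\le48\,\mathcal N+\frac{12}\kappa(\mathcal E+\mathcal Q).
\]
It follows that
\begin{equation}\label{e:E}
\mathcal E\le96\,\mathcal N+\mathcal Q .
\end{equation}
If $\dot q$ were zero, then $\mathcal E=0$. As $Z,G\succ0$, this would force $E=0$,
and then $x=0$ by \eqref{e:lin}. Hence $\dot q\ne0$.

Now expand along the line. We have
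$\theta_i(\tau)=\theta_i+\tau x_i+\tau^2b_i+O(\tau^3)$, where
\[
b_i=\kappa g_i\dot q_i^2-\psi_i'\dot q_i\dot g_i
-\sum_{a\ni i}\varphi_a\Big(\frac{\omega_a^2}2-32\lambda^2\sum_{j\in a}\dot q_j^2\Big).
\]
Since $(G-\tau GEG)^{-1}=G^{-1}+\tau E+\tau^2EGE+O(\tau^3)$, the linear terms in $Y$
cancel:
\[
Y(\tau)=Y+\tau^2\Big(\sum_ib_iu_iu_i^\top-EGE\Big)+O(\tau^3).
\]
So the coefficient of $\tau^2$ in $f$ is
\[
f_2=\tr(Z'ET^{-1}E)+\tr(ZEGE)-\sum_i\zeta_ib_i-\mu\|\dot q\|^2 .
\]
The two traces add up to at most $\mathcal E$, because $T^{-1}\preceq G$. By
\eqref{e:cs} and $|\psi_i'|\le\kappa\le\psi_i$,
\[
\sum_i\zeta_i\psi_i'\dot q_i\dot g_i
\le\frac\kappa2\sum_i\zeta_i(g_i\dot q_i^2+\beta_i)
\le\frac\kappa2\,\mathcal N+\frac12\,\mathcal E .
\]
Together with \eqref{e:E} and \eqref{e:diag}, this yields
\begin{equation}\label{e:neg}
f_2\le\tfrac32\mathcal E-144\,\mathcal N+\tfrac12\mathcal Q-32\,\mathcal D
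-\mu\|\dot q\|^2
\le2\mathcal Q-32\,\mathcal D-\mu\|\dot q\|^2\le-\mu\|\dot q\|^2<0 .
\end{equation}
This is impossible at a minimizer.

\medskip\noindent\textbf{Step 4: conclusion.}
The process therefore stops at some $q=\one_R$, where $\theta=\one_R$. From $Y\succ0$
we get $M'\succeq(1-\eta)I$. The bounds $\varphi_a\le2$ give (c).

For (b), suppose that $U$ was released at the point $\tilde q$, and let
$V\subseteq U$. Zero coordinates stayed zero, and at most $2r-1$ coordinates of $U$
were fractional. Thus
\[
p'(V)<p^{\tilde q}(V)+2s(2r-1)\le L\rk_U(V)+2s(2r-1).
\]
Both ends are multiples of $2s$, so $p'(V)\le L\rk_U(V)+4(r-1)s$. If $\rk_U(V)=0$,
then $p^{\tilde q}(V)=0$ and so $p'(V)=0$. In either case
$p'(V)\le(L+4(r-1)s)\rk_U(V)$. Live parts satisfy this by \eqref{e:live}, and summing
with \eqref{e:rank} gives (b).

Finally, \eqref{e:start} shows that $\tr(CM'^{-1})\le\tr C+\mu(4m/\eta+n)$. There are
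finitely many sets $R$, so one of them occurs for arbitrarily small $\mu$. That set
satisfies (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:round}]
Choose a power of two $s_0<1$, depending only on $r$, so small that the following
hold. The sums run over powers of two.
\[
\sum_{s<s_0}\big(8s^{1/4}+4rs\big)\le1,\qquad \sum_{s<s_0}\sqrt s\le\frac14 .
\]
We also require that $\Delta=2/s$ and $\eta=\sqrt s$ meet the numerical conditions in
Lemma~\ref{l:half}(iii) for all $s<s_0$. Put
\[
k=\log_2(2/s_0),\quad r'=r+4/s_0,\quad s_1=2^{kr'}s_0,\quad
\eta_1=\frac1{4kr'},\quad c=\frac{10^{-5}\eta_1^2}{8s_1}.
\]

Fix $C\succeq0$, and let $J'=4s_1J$ and $M_0=J'+A(p)$. Round each positive $p_i$ down
to a power of two and multiply all vectors by $\sqrt2$. This does not decrease
$J'+A(p)$. We now apply Lemma~\ref{l:half} repeatedly with $J'$ in place of $J$,
doubling $s$ each time. Before the step at scale $s$, all nonzero weights are powers
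of two and at least $s$. After the step we multiply the vectors by $\sqrt{1+\eta}$,
so that $M'$ becomes the next $M$.

The values of $\eta$ will sum to at most $\frac12$. By induction, $M\succeq M_0/2$
throughout, and each $z_iz_i^\top$ grows by a total factor of at most $2e^{1/2}<4$.
So $z_i^\top M^{-1}z_i\le8c$ at every step. By the choice of $c$, this implies
hypothesis (i) in both phases below.

\emph{Phase 1: scales $s<s_0$.} Begin at the smallest positive weight, if it is below
$s_0$. We maintain $p(N[i])\le2$ for all $i$ in the support of $p$, and
$p(V)\le2\rk_j(V)$ for all $V$ and $j$. Apply the lemma with all $r$ matroids, with
$\eta=\sqrt s$ and $\Delta=2/s$, and with the sets $N[i]\cap F_0$ for $p_i>0$. Each
vertex of the support has at most $2/s$ vertices of the support in its closed
neighborhood, so (iii) holds. By (c), each of these loads $p(N[i])$ grows by at most
$4s\Delta^{3/4}\le8s^{1/4}$. The matroid bound $L$ is first rounded up to a multiple
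of $2s$, so by (b) it grows by at most $4rs$ in total. Both quantities start at one
or less, and the choice of $s_0$ keeps them at most two.

\emph{Phase 2: scales $s_0\le s<s_1$.} The graph induced on the support now has
degrees below $2/s_0$. Greedy edge coloring divides its edges into $4/s_0$ matchings.
Using at most one endpoint of each edge of a matching is a partition matroid
constraint. We thus have $r'$ matroids, and a subset of the support that is
independent in all of them is feasible. Each of them satisfies $p(V)\le L\rk(V)$ with
$L=2$, that is, with $L/s=2^k$.

Take these matroids one at a time. For each, apply the lemma $k$ times with that
matroid alone, with $\mathcal A$ empty and $\eta=\eta_1$. With one matroid, (b)
leaves its $L$ unchanged, so its ratio $L/s$ halves. Since $p'\le2p$, every other
matroid keeps its ratio if we double its $L$. After $kr'$ steps all ratios equal one
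and $p=s_1\one_S$ for some set $S$. Hence $S$ is feasible.

In terms of the original vectors, the final $M$ is at most $4s_1(J+A_S)$. It
satisfies $M\succeq M_0/2$ and $\tr(CM^{-1})\le\tr(CM_0^{-1})$. As $c\le1/(8s_1)$,
\begin{equation}\label{e:oneC}
J+A_S\succeq c\,(J+A(p)),\qquad
\tr\big(C(J+A_S)^{-1}\big)\le\tr\big(C(J+cA(p))^{-1}\big),
\end{equation}
where $p$ is again the original vector.

Consider the convex hull of the matrices $(J+A_S)^{-1}$ over feasible $S$ that
satisfy the first inequality. If it had no element below $(J+cA(p))^{-1}$ in the
semidefinite order, a separating hyperplane would give a $C\succeq0$ for which
\eqref{e:oneC} fails for every $S$.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:main}

Let $c=c_r$. We first treat a single session, assuming $\Lambda(l)\le c/6$ and
$B\ne0$. A \emph{linear design} is a finitely supported random matrix $W$ whose
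nonzero columns lie in a feasible set, with $\E W=B$ and $(W-B)X=0$. Its estimate is
$Wy$. The next lemma constructs such a design when the covariance of the residual is
known.

\begin{lemma}\label{l:bayes}
For every $\Sigma\succeq0$ with range $\Sp(X)^\perp$ there is a linear design with
\[
\E\tr\big((W-B)\Sigma(W-B)^\top\big)\le\frac{6\Lambda(v)}{c^2}\,\tr\Sigma .
\]
\end{lemma}

\begin{proof}
As in \cite{DCMW}, we mix the two kinds of scores with a uniform term:
\[
p_i=\frac{v_i}{3\Lambda(v)}+\frac{2l_i}c+\frac1{3n}.
\]
Each of the three terms has load at most $\frac13$, so $\Lambda(p)\le1$. Let
$\sigma\in\R^n$ solve
\[
c\,\sigma_i=\Sigma_{ii}+\sum_jH_{ij}^2\,\sigma_j/p_j\qquad(i\in[n]).
\]
The nonnegative matrix with entries $H_{ij}^2/(cp_j)$ has column sums
$l_j/(cp_j)\le\frac12$. So the Neumann series gives a nonnegative solution with
$\sum_i\sigma_i\le\frac2c\tr\Sigma$. Since $l_i<1$, we have $\Sigma_{ii}>0$ and hence
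$\sigma_i>0$.

Take $J=\Sigma^\dagger$ and $z_i=e_i/\sqrt{\sigma_i}$, so that $A(p)$ equals
$D=\diag(p_i/\sigma_i)$. Splitting $e_i$ into $(I-H)e_i$ and $He_i$ and maximizing
the two parts separately,
\[
e_i^\top(J+D)^{-1}e_i=\max_w\big(2w^\top e_i-w^\top Jw-w^\top Dw\big)
\le\Sigma_{ii}+e_i^\top HD^{-1}He_i=c\,\sigma_i .
\]
Thus Theorem~\ref{t:round} applies. Let $S$ be its random set, and put
\[
\Gamma_S=(J+A_S)^{-1},\qquad\Gamma=\E\,\Gamma_S,\qquad\Omega=\Gamma^{-1}-J .
\]
The theorem says that $\Omega\succeq cD\succ0$. Define
\[
W=B'\,\Gamma_SA_S=B'(I-\Gamma_SJ),\qquad B'=B\,\Omega^{-1}\Gamma^{-1}.
\]
The matrix $A_S$ is diagonal and supported on $S$, so $Wy$ depends only on $y_S$.
Since $I-\Gamma J=\Gamma\Omega$, we have $\E W=B$. Consequently
$W-B=B'(\Gamma-\Gamma_S)J$, which vanishes on $\Sp(X)$. So $W$ is a linear design.
Using $J\Sigma J=J$ and $\Gamma_SJ\Gamma_S\preceq\Gamma_S$,
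\begin{align*}
\E\big[(W-B)\Sigma(W-B)^\top\big]
&=B'\big(\E[\Gamma_SJ\Gamma_S]-\Gamma J\Gamma\big)B'^\top\\
&\preceq B'(\Gamma-\Gamma J\Gamma)B'^\top
=B'\,\Gamma\Omega\Gamma\,B'^\top=B\,\Omega^{-1}B^\top .
\end{align*}
The trace of the last matrix is at most
$\frac1c\sum_iv_i\sigma_i/p_i\le\frac{3\Lambda(v)}c\sum_i\sigma_i$, which proves the
lemma.
\end{proof}

\paragraph{Arbitrary responses.}
Regard $Q=\E[(W-B)^\top(W-B)]$ as an operator on $\Sp(X)^\perp$. Mixtures of linear
designs are linear designs, so the attainable $Q$ form a convex set. Let
$\rho=7\Lambda(v)/c^2$, and suppose that no attainable $Q$ satisfies $Q\prec\rho I$.
Separation gives $\Sigma\succeq0$ on $\Sp(X)^\perp$ with $\tr\Sigma=1$ and
$\tr(\Sigma Q)\ge\rho$ for all attainable $Q$. This contradicts Lemma~\ref{l:bayes}
applied to $\Sigma+\gamma(I-H)$ for small $\gamma>0$. We have shown:
\begin{equation}\label{e:single}
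\text{if }\Lambda(l)\le c/6,\text{ then one session achieves accuracy }7\Lambda(v)/c^2 .
\end{equation}
The case $B=0$ is trivial.

\paragraph{Several sessions.}
Take $t$ disjoint copies of $\mathcal G$, and for each $j$ the direct sum of $t$
copies of matroid $j$. This is a constraint system with $r$ matroids, and its
feasible sets are $t$-tuples of feasible sets. Give each copy of experiment $i$ the
row $x_i/\sqrt t$, the response $y_i/\sqrt t$ and the target column $Be_i/\sqrt t$.
The target and the residual norm are unchanged, while both kinds of scores and their
loads are divided by $t$. By \eqref{e:single}, accuracy $\epsilon$ is attainable
whenever
\begin{equation}\label{e:many}
t\ge\frac7{c^2}\big(\Lambda(l)+\Lambda(v)/\epsilon\big).
\end{equation}

\paragraph{Truncating the scores.}
Let $V=\{i:v_i>\epsilon\}$. If $V$ is empty, then $\bar v=v/\epsilon$ and we are
done. Otherwise $1\le\Lambda(\one_V)\le\Lambda(\bar v)$. Take
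$t_1=\lceil\Lambda(\one_V)/c\rceil\le2\Lambda(\bar v)/c$ copies of the constraint
system. Give each copy of $i\in V$ the vector $e_i\in\R^V$ and the weight
$1/\Lambda(\one_V)$, and give all other elements vector and weight zero.
Theorem~\ref{t:round} applies with $J=0$ and yields a feasible set that spans $\R^V$.
So $t_1$ sessions observe all of $V$, and we compute $\sum_{i\in V}y_iBe_i$ exactly.

What remains is the target $B$ with its columns in $V$ set to zero. Its scores are at
most $\epsilon\bar v_i$, so by \eqref{e:many} it needs at most
$\lceil7c^{-2}(\Lambda(l)+\Lambda(\bar v))\rceil$ further sessions. This proves
Theorem~\ref{t:main} with $K_r=9/c^2$. To accommodate the algorithm of
Appendix~\ref{a:alg}, we take $K_r=100/c^2$. \qed

\medskip
Two questions remain open. The first is the best constant in \eqref{e:simple}. The
second is whether, when $\Lambda(l)$ is small, the maximum degree in the
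\emph{variance} bound can be lowered to the spectral radius that appears in
\cite{KPDH}.

\appendix

\section{Lower bounds and proof of Theorem \ref{t:minimax}}\label{a:minimax}

Consider any $\epsilon$-accurate design with $t$ sessions. On $y=0$ it returns zero
almost surely. Let $\pi_i$ be the probability that it reads response $i$ on this
input. Run the design on $y=e_i$ with the same internal randomness. Unless the run on
$y=0$ reads response $i$, the two runs agree and return zero. Cauchy--Schwarz and
\eqref{e:acc} therefore give
\begin{equation}\label{e:spike}
v_i=\|\E\widehat w(e_i)\|^2\le\pi_i\,\E\|\widehat w(e_i)\|^2
\le\pi_i\big(v_i+\epsilon(1-l_i)\big).
\end{equation}
A union of $t$ feasible sets has at most $\alpha t$ elements in any $N[i]$, and at
most $t\rk_j(V)$ elements in any $V$. Hence $\Lambda(\pi)\le\alpha t$.

\emph{Part 1.} By \eqref{e:spike}, $\pi_i\ge v_i/(v_i+\epsilon)\ge\bar v_i/2$. Take
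loads.

\emph{Part 2.} For $B=H$ we have $v_i=l_i$. For $B=X^\dagger$ we have
$v_i\ge l_i/\|X\|^2$. In both cases the assumption on $\epsilon$ gives $\bar v\ge l$,
so the claim follows from Part 1 and Theorem~\ref{t:main}.

\emph{Part 3.} With $t=1$, \eqref{e:spike} gives
$\Lambda(v)\le\alpha(\max_iv_i+\epsilon)$. For the upper bound, use
Theorem~\ref{t:main} with $\epsilon=2K_r\Lambda(v)$. \qed

\paragraph{No efficient formula covers all graphs.}
Let $X=B=I_n$, with a graph as the only constraint. Then \eqref{e:spike} forces
$\pi_i=1$ for all $i$, so $t^*(\epsilon)$ is the chromatic number of $\mathcal G$.
This is NP-hard to approximate within $n^{1-\gamma}$ for any fixed $\gamma>0$
\cite{Zuck}.

\paragraph{The leverage condition needs the maximum degree.}
Let $d=2$ and $B=X^\dagger$, with $m$ rows equal to $e_1^\top$ and $m$ rows equal to
$e_2^\top$. Let one row of the second kind conflict with all rows of the first kind.
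Every leverage score is $1/m$ and the spectral radius is $\sqrt m$, so their product
tends to zero. Yet $R^*=\infty$. Indeed, by \eqref{e:spike} a one-session design reads
the special row with positive probability on $y=0$. In that event it reads no row of
the first kind. It then also returns zero on $y=Xe_1$, where it must return $e_1$
almost surely.

\section{Proof of Theorem \ref{t:alg}}\label{a:alg}

Loads, tight sets in \eqref{e:live}, and the longest feasible step along a line can
all be computed in strongly polynomial time, by submodular minimization and line
search \cite{Nagano}.

\paragraph{One halving step.}
Let $0<\gamma\le1$. We find a set $R$ as in Lemma~\ref{l:half}, with the trace bound
in (a) weakened by a factor $1+\gamma$. Normalize $M=I$ and $\tr C=1$, and take
$\mu=\gamma/(4m/\eta+n)$. By \eqref{e:start}, $f\le1+\gamma$ at the starting pair. We
replace minimization by a descent that never increases $f$. Below, $P$ denotes a
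polynomial in $n,m,1/\eta,1/\gamma$ that may change from one use to the next.
Throughout the descent,
\[
\|G\|,\ \|Y^{-1}\|,\ \|T^{-1}\|\le2/\mu,\qquad \|G^{-1}\|,\ \|Y\|\le5 .
\]

At the current pair, set to zero every fractional $q_i$ with $\theta_i=0$, and perform
all available splits and releases. Stop if $F$ is empty. Otherwise let $\tilde f$ be
the function of $(q_F,G)$ obtained from $f$ by using the smooth weights
$q_i-\psi(q_i)g_i-\Psi_i(q)$ for $i\in F$. These never exceed the true weights, so
$f\le\tilde f$, with equality at the current pair. By the displayed bounds, there is
a ball of radius $1/P$ around the current pair on which the matrix $Y$ for the smooth
weights stays positive definite, all $\varphi_a\le2$, and the first three derivatives
of $\tilde f$ are bounded by $P$.

If the gradient \eqref{e:grad} has operator norm above $\mu$, a gradient step in $G$
lowers $f$ by at least $1/P$. Otherwise \eqref{e:stat} holds. Step 3 used minimality
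only to obtain \eqref{e:small} and \eqref{e:stat}, so linear algebra finds a direction
with $\|\dot q\|=1$ that satisfies \eqref{e:E} and \eqref{e:neg}. Since
$Z\succeq\frac\mu{25}I$ and $G\succeq\frac15I$, inequality \eqref{e:E} gives
$\|E\|_F\le P$. Choose the sign of the direction so that the linear term of
$\tilde f$ is nonpositive. Then $f$ drops by at least $\mu\tau^2/2$ for all
$0\le\tau\le1/P$ that are feasible. Move to $\tau=1/P$, or until a coordinate becomes
integral or a new split becomes available.

Integral coordinates never move again, so the last two events occur $O(rn)$ times.
Every other step lowers $f$ by at least $1/P$, and $0\le f\le2$. The descent therefore
ends in polynomial time, and Step 4 applies to its output.

The proof of Theorem~\ref{t:round} uses $O_r(1+\log(1/p_{\min}))$ halving steps, where
$p_{\min}$ is the least positive weight. In each of them $1/\eta$ is polynomial in
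$1/p_{\min}$. So for a given $C$ we can find a feasible $S$ satisfying \eqref{e:oneC},
up to a factor $1+\gamma$ in the trace, in time polynomial in
$n,m,1/p_{\min},1/\gamma$.

\paragraph{The two separation arguments.}
We use the matrix multiplicative weights method \cite{AK} in the following form.
Suppose that for each $n\times n$ matrix $C\succeq0$ of trace one, an oracle returns
$Q$ with $0\preceq Q\preceq wI$ and $\tr(CQ)\le1$, where $w\ge1$. Then, for
$0<\gamma\le1$, a deterministic sequence of $O(w\gamma^{-2}\log(2n))$ calls yields
matrices whose average is at most $(1+\gamma)I$.

First let $\Sigma\succeq(I-H)/n$ and $\tr\Sigma\le2$ in Lemma~\ref{l:bayes}. There
$p_{\min}\ge1/(3n)$, \ $\|J\|\le n$ and $D\succeq\frac c{12n}I$. Apply the method to
the matrices $(J+cD)^{1/2}\Gamma_S(J+cD)^{1/2}$, which have norm at most $1/c$ by
\eqref{e:oneC}. With $\gamma=c^2/(24n^2)$, and accuracy $\gamma/3$ in both the oracle
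and the method, we obtain an explicit distribution with
$\Gamma\preceq(1+\gamma)(J+cD)^{-1}$. Hence
\[
\Omega\succeq\frac{cD-\gamma J}{1+\gamma}\succeq\frac c4\,D .
\]
The estimator is built from the exact $\Gamma$ of this distribution, so it is exactly
unbiased. It satisfies Lemma~\ref{l:bayes} with $24$ in place of $6$.

Next, given $C\succeq0$ of trace one on $\Sp(X)^\perp$, run this construction with
$\Sigma=C+(I-H)/n$. Put $\rho=48\Lambda(v)/c^2$. The resulting matrix
$Q=\E[(W-B)^\top(W-B)]$ has $\tr(CQ)\le\rho$ and $\|Q\|\le n\rho$. A second
application of the method gives a mixture of $O(n\log(2n))$ such designs with
$Q\preceq2\rho I$. This is \eqref{e:single} with $96$ in place of $7$.

Finally, the reductions in Section~\ref{s:main} use $O_r(n)$ copies of the constraint
system, because $\Lambda(l)+\Lambda(\bar v)\le2n$. The sessions covering $V$ need only
one set satisfying the first inequality in \eqref{e:oneC}. The total number of
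sessions is within the bound of Theorem~\ref{t:main} for $K_r=100/c^2$. \qed

\end{document}
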